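\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lr}{\Lambda^{\mathrm{range}}}
\newcommand{\Lo}{\Lambda^{\mathrm{obl}}}
\newcommand{\La}{\Lambda^{\mathrm{ada}}}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\md}{mid}

\begin{document}
\title{The Role of the Value Range in Additive Loss\\ for Online Posted Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online posted pricing, a seller faces buyers with adversarial values in $[1,h]$ and sees only whether each price is accepted. The goal is a $1-\eps$ fraction of the best fixed-price revenue, less an additive loss. For constant $\eps$, the best known losses are $O(h\log\log h)$, due to Blum and Hartline in 2005, and roughly $p^\star\log h$, where $p^\star$ is the best price. Both use $h$ as an input. We determine the optimal dependence on the range. On the positive side, a weighted reward-doubling policy has loss $O(h/\eps^2)$ when $h$ is known, which is optimal. A second policy knows nothing about the range and competes with every price $p$. Its loss is $O(p/\eps^2+p\log\log(4p)/\eps)$ against oblivious adversaries, and the iterated logarithm is squared against adaptive ones. On the negative side, both orders of growth are necessary. For every small constant $\eps$, the optimal loss is therefore $\Theta(h)$ with a known range. With an unknown range it is $\Theta(h\log\log h)$ for oblivious adversaries and $\Theta(h(\log\log h)^2)$ for adaptive adversaries.
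\end{abstract}

\section{Introduction}

Selling a digital good to a stream of buyers is one of the earliest economic applications of online learning \citep{bhw,bkrw,kl}. Values lie in $[1,h]$, no distribution is assumed, and the benchmark is the revenue of a fixed price. Values may span many orders of magnitude, so the customary guarantee is a $1-\eps$ fraction of the benchmark minus an \emph{additive loss} that does not grow with the number of buyers.

The auction version, in which buyers reveal their values, is well understood. \citet{bh} answered two open questions of \citet{bhw} and \citet{bkrw} with a single auction. Its additive loss is $O(h)$, and it does not need to know the range.

For posted prices, where the seller sees only acceptance or rejection, both questions have to our knowledge remained open. \citet{bkrw} obtained loss $O(\eps^{-2}h\log h\log\log h)$, and \citet{bh} obtained $O(\eps^{-3}h\log\log h)$. \citet{bdhn} then asked whether the loss can be proportional to the best price $p^\star$ rather than to $h$. They achieved this up to a factor of roughly $\log h$. All three algorithms take $h$ as an input, and each bound carries an extra factor that grows with $h$.

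A recent study of multi-objective bandits suggests a way forward. \citet{gx} show that an unknown \emph{reward scale} costs only a constant factor. They restart Poly-INF whenever the collected reward doubles, keep one comparator throughout, and control all epochs by one supermartingale. They also show that an unknown easy \emph{coordinate} is costly. The learner falls behind while it cannot tell the candidates apart, and it cannot catch up with a comparator that already earns the maximum.

Both effects occur in pricing. Collected revenue indicates how much attention each price below it deserves. It says nothing about far higher prices, however, and a missed buyer with a far higher value cannot be compensated for. Searching for such buyers is difficult because any number of low buyers may arrive between them, so a rejection proves nothing. This leads to our question.
\begin{center}
\emph{Which dependence on the value range is unavoidable in posted pricing,\\ and how much of it comes from not knowing the range?}
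\end{center}

We find that the $\log\log h$ of Blum and Hartline is unnecessary when the range is known, and that it is exactly the cost of not knowing the range. That cost is squared if buyers can react to past prices.

We make three contributions. First, with a known range we obtain regret $O(h^{1/3}U^{2/3})$, where $U$ is the unknown optimal revenue. This gives the optimal additive loss $O(h/\eps^2)$ for all $\eps$ at once. Second, without a known range we replace the factor $\eps^{-2}\log h$ of \citet{bdhn} by $\eps^{-2}+\eps^{-1}\log\log(4p^\star)$. Reward doubling reduces this problem to making one sale at the right order of magnitude. We then show that a backtracking search makes that sale after missing only as many high buyers, up to a constant, as ordinary binary search needs queries. Third, we construct an adaptive adversary that forces the square of this cost. It matches our upper bound in both $h$ and $\eps$.

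\section{Problem Formulation}

\subsection{Setting and notation}

There are $T$ buyers. In round $t$, the adversary chooses a value $v_t\in[1,h]$. Without seeing it, the seller posts a possibly random price $P_t\ge0$ and observes whether $P_t\le v_t$, in which case a sale occurs. An \emph{oblivious} adversary fixes all values in advance. An \emph{adaptive} adversary may use earlier prices, earlier outcomes, and its own randomness. We write $\E_t$ for expectation conditional on $v_t$ and on everything before round $t$, and we put
\[
\lambda(x):=\log_2\log_2(4x).
\]
All implicit constants are universal.

\subsection{Additive loss}

The revenues of the seller, of a fixed price $p$, and of the best price are
\[
A_t:=\sum_{s\le t}P_s\one\{P_s\le v_s\},\qquad
G(p):=\sum_{t\le T}p\,\one\{p\le v_t\},\qquad
U:=\max_{p\in[1,h]}G(p).
\]
We study two guarantees, each required for every fixed $p\in[1,h]$:
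\begin{align}
\E[A_T]&\ge(1-\eps)\E[G(p)]-\Lambda h,\label{eq:range}\\
\E[A_T]&\ge(1-\eps)\E[G(p)]-\Lambda p.\label{eq:price}
\end{align}
The first is the guarantee of \citet{bkrw} and \citet{bh}. The second, at $p=p^\star$, is the one sought by \citet{bdhn}.

\subsection{Mathematical form of the main question}

Let $\Lr(h,\eps)$ be the infimum of the $\Lambda\ge0$ such that, for every $T$, some seller satisfies \eqref{eq:range} against all oblivious adversaries. Define $\Lo(h,\eps)$ in the same way from \eqref{eq:price}, and define $\La(h,\eps)$ from \eqref{eq:price} with adaptive adversaries. The seller may know $h$, $\eps$, and $T$. Clearly
\[
\Lr\le\Lo\le\La .
\]
We ask how these three quantities grow with $h$.

Our answers also cover a seller who does not know the range. The policy behind our upper bounds on $\Lo$ and $\La$ does not use $h$. Conversely, our lower bounds invoke \eqref{eq:price} only at a price $p$ that no value exceeds. They therefore apply to any single seller whose loss on values in $[1,h]$ is at most $hf(h)$ for every $h$, with $f$ nondecreasing.

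\section{Lower Bound Analyses}
\label{sec:lower}

We start with oblivious adversaries, where two standard constructions suffice. Hiding a slightly better price among about $1/\eps$ candidates, as in \citet{kl}, gives the cost of accuracy. Giving all buyers the same unknown power of four gives the cost of binary search.

\begin{proposition}[Oblivious lower bounds]
\label{prop:oblivious}
For $h\ge4$ and $0<\eps\le1/64$,
\[
\Lr(h,\eps)=\Omega(\eps^{-2}),\qquad \Lo(h,\eps)=\Omega(\eps^{-2}+\lambda(h)).
\]
\end{proposition}

An adaptive adversary can do more. It hides the highest value among lower buyers who imitate every smaller candidate, and it adjusts the imitation to what the seller currently knows. Fix an integer $m\ge e^8$, and set
\[
N=m^3,\qquad \beta=N^{-2},\qquad \kappa=\frac{4\eps\beta}{\ln m},\qquad T=\lceil m^8/\eps^2\rceil .
\]
A buyer of \emph{level} $\ell\in\{0,\dots,N\}$ has value $T^\ell$. The level of a price is the least integer $\ell\ge0$ for which the price is at most $T^\ell$. A sale occurs exactly when the price level is at most the buyer level.

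Draw a hidden level $n$ uniformly from $\{1,\dots,N\}$. The adversary keeps a set of \emph{live} levels and a distribution $\pi$ on it. Initially all of $1,\dots,N$ are live and $\pi$ is uniform. Each round has three steps.
\begin{enumerate}
\item While some live $j$ has $\pi(j)\notin[\beta,m^{-2}]$, retire the smallest such $j$ and renormalize $\pi$. As soon as $n$ is retired, the construction ends and all remaining buyers have level $0$.
\item Let $b$ be the smallest live level and $F(\ell)=\sum_{j<\ell}\pi(j)$. Draw $\xi\in\{0,\dots,N\}$ with
\begin{equation}
\Prob\{\xi\ge\ell\}=s(\ell):=
\begin{cases}
\beta/\pi(b),&1\le\ell\le b,\\
\kappa/(F(\ell)+1/m),&b<\ell\le N.
\end{cases}
\label{eq:tail}
\end{equation}
Send a buyer of level $\min\{n,\xi\}$.
\item Update $\pi$ by Bayes' rule from the posted price and its outcome.
\end{enumerate}

The comparator $T^n$ extracts the full value of every buyer of level $n$, and all lower-level sales together earn at most $T^n$. Missed buyers of level $n$ are therefore lost for good. The second line of \eqref{eq:tail} sends such buyers at rate at least $\kappa\ln m$, while no price reveals more than $2\kappa$ nats about $n$. The seller needs about $\ln m$ nats, which explains the square. The first line makes every informative price costly in the event $n=b$, which adds the factor $1/\eps$.

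\begin{theorem}[Adaptive lower bound]
\label{thm:adaptive-lower}
For $0<\eps\le1/64$, the parameters above, and $h\ge T^N$,
\[
\La(h,\eps)\ge\frac{(\ln m)^2}{64\eps}-1.
\]
\end{theorem}

\paragraph{Relation to existing lower bounds.}
As \citet{bdhn} observe, earlier hard instances have a best price of order $h$, so they do not distinguish \eqref{eq:range} from \eqref{eq:price}. The pattern of a hidden case followed by an irreparable shortfall is taken from \citet{gx}, who hide one of two coordinates behind a common prefix. Here the hidden object is one of $N$ levels, and truncating $\xi$ makes any two live candidates agree at all prices up to the smaller one.

\section{Algorithms and Upper Bound Analyses}
\label{sec:upper}

Both of our sellers run a weighted form of Poly-INF \citep{ab}. Its inputs are a scale $B>0$, a finite grid $\mathcal C$ of prices in $[1,2B]$, a tolerance $\delta_c>0$ for each $c\in\mathcal C$, and a reserved probability $\rho\ge0$. We require
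\[
\gamma:=\rho+2W\le\frac12,\qquad\text{where }W:=\sum_{c\in\mathcal C}\frac{c}{B\delta_c}.
\]

\paragraph{Weighted Poly-INF.}
Start with scores $S_c=0$, and repeat the following in each round.
\begin{enumerate}
\item Put $w_c=1/(z+\delta_c-S_c)$, where $z>\max_c(S_c-\delta_c)$ solves $\sum_c(c/B)w_c^2=1-\gamma$.
\item Post $c$ with probability $x_c=(c/B)(w_c^2+2/\delta_c)$. These probabilities sum to $1-\rho$. With the remaining probability $\rho$, decided by an independent coin, the round is \emph{reserved} and no score changes.
\item If a price $c$ drawn in step 2 sells, add $1/(w_c(w_c+1))$ to $S_c$.
\end{enumerate}

\paragraph{Reward doubling.}
Given an initial scale $B_0$, let $B_t$ be the smallest number $2^jB_0$, with $j\ge0$ an integer, that exceeds $A_{t-1}$. An \emph{epoch} is a maximal run of rounds with the same scale. Each epoch uses a fresh copy of weighted Poly-INF with that scale. Note that $B_t\le\max\{B_0,2A_{t-1}\}$.

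The next lemma compares one epoch with a fixed price. Apart from $\gamma$, its cost involves only the tolerance near that price. Say that $c$ \emph{covers} $p$ if $c\le p\le(1+\min\{\delta_c,1\})c$.

\begin{lemma}[Epoch comparison]
\label{lem:epoch}
Suppose $c$ covers $p$ in an epoch of scale $B$, and write $\delta=\delta_c$. Let $X_t$ be the increment of $S_c$ in round $t$, and put
\[
g_t=p\,\one\{p\le v_t\},\qquad \widehat g_t=(1+3\delta)BX_t.
\]
\begin{enumerate}
\item[(i)] In every round of the epoch, $\E_t[\widehat g_t]\ge g_t$. Moreover, $\E_t[e^{\theta(g_t-\widehat g_t)}]\le1$ whenever $0<\theta\le1/(\delta(1+3\delta)B)$.
\item[(ii)] Let $Y$ be the revenue from the unreserved rounds of the epoch. On every path,
\[
\sum_{t\text{ in the epoch}}\widehat g_t\le Y+(7\gamma+21\delta+3\delta^2)B.
\]
\end{enumerate}
\end{lemma}

\subsection{When $h$ is known}

Take $B_0=512h$ and $\rho=0$. At scale $B$, use the common tolerance $\delta=(h/B)^{1/3}$, and let the grid consist of the powers of $1+\delta$ in $[1,h]$. The quantity $W$ depends on the sum of the grid prices rather than on their number, which is why no logarithm appears.

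\begin{theorem}[Optimal loss with a known range]
\label{thm:known}
This seller uses neither $T$, $U$, nor $\eps$. Against every oblivious adversary and for every $x\ge0$,
\[
\Prob\{U-A_T>(215+4x)h^{1/3}U^{2/3}\}\le e^{-x}.
\]
Consequently $\E[A_T]\ge(1-\eps)U-O(h/\eps^2)$ for all $\eps\in(0,1]$ simultaneously.
\end{theorem}

\subsection{When $h$ is unknown}

We now let the collected revenue determine the grid as well. Take $B_0=1$ and $\rho=\eta:=\eps/1670$. At scale $B$, for every integer $j$ with $1\le2^j\le B$, put
\begin{equation}
\delta_j=\eta+\frac1\eta\Bigl(\frac{2^j}{B}\Bigr)^{2/3}.
\label{eq:tolerance}
\end{equation}
The grid contains all prices $2^j(1+i\min\{\delta_j,1\})<2^{j+1}$ with $i=0,1,\dots$, each with tolerance $\delta_j$. High prices are tracked coarsely, because \eqref{eq:price} allows a larger loss against them.

A single sale at a price of at least $2^{\lfloor\log_2p\rfloor}$ makes every later grid cover $p$. The reserved rounds search for this sale by walking on a binary tree of integer intervals. The root is $[0,\infty)$. A node $[a,\infty)$ splits at $\max\{1,2a\}$, and a finite node splits in half unless it is a singleton. Write $\lo(u)$ for the left endpoint of a node $u$ and $\md(u)$ for its split point. A node $a$ is a \emph{left ancestor} of $u$ if $u$ lies in the subtree of the left child of $a$.

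\paragraph{Range search.}
Start at the root. In a reserved round at node $u$, draw one row of the following table. With the remaining probability, or if the row is unavailable, post $1$ and stay. A rejection never moves the walk.
\begin{center}
\begin{tabular}{clll}
\toprule
Probability & Node $a$ & Price & After a sale, move to\\
\midrule
$1/64$ & $u$ & $2^{\lo(a)}$ & the left child of $a$\\
$1/8$ & $u$ & $2^{\md(a)}$ & the right child of $a$\\
$1/2$ & the nearest left ancestor of $u$ & $2^{\md(a)}$ & the right child of $a$\\
$1/4$ & a uniform left ancestor of $u$ & $2^{\md(a)}$ & the right child of $a$\\
\bottomrule
\end{tabular}
\end{center}

For an integer $n\ge1$, the search \emph{finishes} at its first sale at a price of at least $2^n$. Let $D_n$ count the buyers with $v_t\ge2^n$ up to and including that round, or up to $T$ if there is no such round. The count includes unreserved rounds.

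\begin{lemma}[Cost of the search]
\label{lem:search}
Let $L=2\lfloor\log_2n\rfloor+2$. Then $\E[D_n]\le128eL/\eta$ against oblivious adversaries, and $\E[D_n]\le64L^2/\eta$ against adaptive adversaries.
\end{lemma}

The oblivious bound is the delicate one. An intermediate buyer can lure the walk into a wrong subtree, and escaping may take about $L$ high buyers in reserved rounds. This can happen at each of about $L$ depths. However, the same buyer also helps a walk that has not yet reached that depth. An oblivious adversary does not know where the walk is, and we show that the help outweighs the harm.

\begin{theorem}[Loss with an unknown range]
\label{thm:unknown}
For $\eps\in(0,1]$, this seller uses neither $h$ nor $T$. For every $p\ge1$,
\[
\E[A_T]\ge(1-\eps)\E[G(p)]-O\!\left(\frac{p}{\eps^2}+\frac{p\,\lambda(p)^k}{\eps}\right),
\]
where $k=1$ against oblivious adversaries and $k=2$ against adaptive adversaries.
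\end{theorem}

\begin{table}[h]
\centering
\small
\begin{tabular}{llll}
\toprule
Seller & Uses $h$? & Adversary & Order of the additive loss\\
\midrule
\citet{bkrw} & Yes & Oblivious & $\eps^{-2}h\log h\log\log h$\\
\citet{bh} & Yes & Oblivious & $\eps^{-3}h\log\log h$\\
\citet{bdhn} & Yes & Oblivious & $\eps^{-2}p^\star\log h$, up to smaller factors\\
\midrule
Theorem~\ref{thm:known} & Yes & Oblivious & $\eps^{-2}h$\\
Theorem~\ref{thm:unknown} & No & Oblivious & $\eps^{-2}p+\eps^{-1}p\,\lambda(p)$, for every $p$\\
Theorem~\ref{thm:unknown} & No & Adaptive & $\eps^{-2}p+\eps^{-1}p\,\lambda(p)^2$, for every $p$\\
\bottomrule
\end{tabular}
\caption{Guarantees for online posted pricing.}
\label{tab:comparison}
\end{table}

Table~\ref{tab:comparison} compares these guarantees with earlier ones. Combining them with Section~\ref{sec:lower} answers the main question.

\begin{theorem}[Minimax additive loss]
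\label{thm:minimax}
For $h\ge4$ and $0<\eps\le1/64$,
\[
\Lr(h,\eps)=\Theta\!\left(\frac1{\eps^2}\right),\qquad
\La(h,\eps)=\Theta\!\left(\frac1{\eps^2}+\frac{\lambda(h)^2}{\eps}\right),
\]
and
\[
\Omega\!\left(\frac1{\eps^2}+\lambda(h)\right)\le\Lo(h,\eps)\le O\!\left(\frac1{\eps^2}+\frac{\lambda(h)}{\eps}\right).
\]
\end{theorem}

For each fixed $\eps$, the quantities $\Lr$, $\Lo$, and $\La$ thus have orders $1$, $\log\log h$, and $(\log\log h)^2$. The auction of \citet{bh} has loss $O(h)$ and needs no knowledge of the range. At accuracy $\eps\le1/64$, a posted-price seller can have either property but not both.

\section{Conclusions and Future Work}

Once collected revenue sets the scale, the value range affects posted pricing only through the search for a first high sale. That search is unnecessary when the loss may be proportional to a known range. Otherwise it costs an iterated logarithm against oblivious adversaries and its square against adaptive ones.

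One gap remains. Our bounds on $\Lo$ match in $h$ for every fixed $\eps$, and they match in both parameters when $\eps\le1/\lambda(h)$. We do not know whether the term $\lambda(h)$ must be divided by $\eps$ in general. Our adaptive guarantee also compares with each fixed price in expectation, and we have not studied the best price on the realized adaptive sequence. No attempt was made to optimize constants.

\begin{thebibliography}{99}
\small
\bibitem[Audibert and Bubeck(2010)]{ab}
J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem[Bar-Yossef et al.(2002)]{bhw}
Z. Bar-Yossef, K. Hildrum, and F. Wu. Incentive-compatible online auctions for digital goods. In \emph{SODA}, 2002.

\bibitem[Blum and Hartline(2005)]{bh}
A. Blum and J. D. Hartline. Near-optimal online auctions. In \emph{SODA}, 2005.

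\bibitem[Blum et al.(2004)]{bkrw}
A. Blum, V. Kumar, A. Rudra, and F. Wu. Online learning in online auctions. \emph{Theoretical Computer Science}, 324, 2004.

\bibitem[Bubeck et al.(2019)]{bdhn}
S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1705.09700.

\bibitem[Dietzfelbinger et al.(2008)]{drww}
M. Dietzfelbinger, J. E. Rowe, I. Wegener, and P. Woelfel. Tight bounds for blind search on the integers. In \emph{STACS}, 2008.

\bibitem[Feige et al.(1994)]{frpu}
U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. \emph{SIAM Journal on Computing}, 23, 1994.

\bibitem[Guan and Xu(2026)]{gx}
C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.

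\bibitem[Kalupahana et al.(2026)]{kscm}
K. Kalupahana, F. E. Stradi, M. Castiglioni, and A. Marchesi. Toward optimal regret in robust pricing: Decoupling corruption and time. arXiv:2605.08290, 2026.

\bibitem[Kleinberg and Leighton(2003)]{kl}
R. Kleinberg and T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. In \emph{FOCS}, 2003.

\bibitem[Russo and Van Roy(2016)]{rvr}
D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Zimmert and Marinov(2024)]{zm}
J. Zimmert and T. V. Marinov. PROductive bandits: Importance weighting no more. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Technical appendices}

Appendix~\ref{app:related} discusses earlier work and the origin of our tools. Appendix~\ref{app:lower} proves the lower bounds. Appendices~\ref{app:epoch}--\ref{app:minimax} prove the statements of Section~\ref{sec:upper} in order.

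\subsection{Related work}
\label{app:related}

\subsubsection{Online pricing}

The closest results are those in Table~\ref{tab:comparison}, which we quote as summarized by \citet{bdhn}. For values in $[0,1]$, \citet{kl} show that the minimax regret is $T^{2/3}$ up to logarithmic factors. Theorem~\ref{thm:known} replaces $T$ by $U/h\le T$. Work on corrupted pricing, such as \citet{kscm}, assumes a common value and pays for each corrupted round. Our search faces arbitrarily many misleading buyers, and its cost does not depend on their number.

\subsubsection{Bandit techniques}

Poly-INF is due to \citet{ab}. From \citet{gx} we take doubling on collected reward, the use of one comparator in all epochs, and the single supermartingale in the proof of Theorem~\ref{thm:known}. Exploiting the different payoff ranges of different prices goes back to \citet{bh}, and \citet{bdhn} weight an entropy regularizer by those ranges. Our score update raises $w_c$ by exactly one before renormalization, which is close in spirit to the Prod-type updates of \citet{zm}. The revenue-dependent grid and the tolerances \eqref{eq:tolerance} are new here.

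\subsubsection{Search}

Backtracking walks on a search tree come from \citet{frpu}, whose errors are independent. Our feedback is one-sided and adversarial, so Lemma~\ref{lem:search} needs a different analysis. \citet{drww} prove a squared-logarithmic bound for blind search with a fixed step distribution, while the seller in Theorem~\ref{thm:adaptive-lower} is unrestricted. Comparing per-round loss with per-round information follows \citet{rvr}, who use it for upper bounds.

\subsection{Lower-bound analysis}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:oblivious}]
\emph{Accuracy.} Measure values in units of $h$. Let $k=4\lfloor1/(64\eps)\rfloor$, so that $k\ge4$ and $1/(32\eps)\le k\le1/(16\eps)$. Put $T=k^3/16$ and $c_j=(k+j)/(2k)$ for $0\le j\le k$. Under $Q_0$, values are i.i.d.\ on $\{1/4,c_0,\dots,c_k\}$ with $Q_0\{v\ge c_j\}=1/(4c_j)$. These values are admissible because $h\ge4$. For $j\ge1$, obtain $Q_j$ by moving the atom at $c_{j-1}$ to $c_j$.

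This changes the sale probability only for prices in $(c_{j-1},c_j]$. There the two probabilities lie in $[1/4,1/2]$ and differ by at most $1/(2k)$, so their relative entropy is at most $4/(3k^2)$. Under $Q_j$, prices outside this interval earn at most $1/4$ per round. The price $c_j$ is optimal and earns between $1/4+1/(8k)$ and $1/2$.

Choose $j$ such that the seller uses $(c_{j-1},c_j]$ at most $T/k$ times in expectation under $Q_0$. By the chain rule, the relative entropy between the two transcripts is at most $4T/(3k^3)=1/12$. By Pinsker's inequality, the expected number of uses under $Q_j$ is at most $T/k+T/4\le T/2$. Hence $\E[G(c_j)-A_T]\ge T/(16k)$ under $Q_j$. Averaging \eqref{eq:range} over $Q_j$ gives
\[
\Lambda\ge\frac{T}{16k}-\frac{\eps T}{2}\ge\frac{T}{32k}=\frac{k^2}{512}\ge2^{-19}\eps^{-2}.
\]

\emph{Range.} Let $N=\lfloor\log_4h\rfloor+1$ and $T=\lfloor\log_2N\rfloor-1$. If $T<1$, then $h$ is bounded and the first part suffices. Otherwise give every buyer the value $4^n$, with $n$ uniform on $\{0,\dots,N-1\}$. Once its randomness is fixed, the seller uses fewer than $2^T\le N/2$ prices over all histories. For at least half of the choices of $n$, none of them lies in $(4^{n-1},4^n]$. Thus $\E[A_T/4^n]\le5T/8$. Applying \eqref{eq:price} at $p=4^n$, dividing by $4^n$, and averaging gives $\Lambda\ge(3/8-\eps)T\ge T/3$. Together with $\Lo\ge\Lr$, this proves the second claim.
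\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive-lower}]
After step 1, every live level has mass in $[\beta,m^{-2}]$. Since $\kappa\le\beta$, we have $1\ge\beta/\pi(b)\ge\kappa m$. Thus $s$ is nonincreasing with values in $[0,1]$, and \eqref{eq:tail} is valid. Each fixed $n$ gives an adaptive adversary with values in $[1,T^n]$.

While $n$ is live, both $\pi$ and the order of retirements are functions of the past prices and outcomes. The seller's next price is conditionally independent of $n$ given this transcript. By induction, $\pi$ is the conditional law of $n$ given the transcript and the event that $n$ is live.

\emph{Reduction to a count.} Let $Z$ be $1-\eps$ times the number of buyers of level $n$, minus the number of sales at prices of level $n$. Each such sale earns at most $T^n$, and all other sales together earn at most $T\cdot T^{n-1}$. Apply \eqref{eq:price} at $p=T^n$, divide by $T^n$, and average over $n$. This gives
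\[
\Lambda\ge\E[Z]-1.
\]
Rounds after the retirement of $n$ contribute nothing to $Z$.

\emph{One round.} Condition on the transcript, on $n$ being live, and on the posted price, whose level we call $\ell$. Let $z_t$ be the expected increment of $Z$, and let $\iota_t$ be the mutual information between $n$ and the outcome. Then
\[
z_t=(1-\eps)\sum_j\pi(j)s(j)-\pi(\ell)s(\ell),
\]
where the last term is zero if $\ell$ is not live. Comparing a left Riemann sum with its integral and using $\pi(b)\le m^{-2}$,
\[
\sum_j\pi(j)s(j)\ge\beta+\kappa\int_{m^{-2}}^1\frac{du}{u+1/m}
=\beta+\kappa\ln m=(1+4\eps)\beta.
\]
Also $(1-\eps)(1+4\eps)\ge1+\eps$. There are two cases.

If $\ell\le b$ or $\ell>N$, then $\pi(\ell)s(\ell)\le\beta$, so $z_t\ge\eps\beta$. The outcome has the same law for all live levels, so $\iota_t=0$.

If $b<\ell\le N$, then $\pi(\ell)s(\ell)\le\kappa/m\le\beta/2$, so $z_t\ge\beta/2$. The outcome is Bernoulli with mean $s(\ell)\one\{n\ge\ell\}$, and $s(\ell)\le\kappa m\le1/2$. Mutual information is at most the average relative entropy to any fixed law. Taking that law to be Bernoulli with mean $s(\ell)$,
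\[
\iota_t\le F(\ell)\ln\frac1{1-s(\ell)}\le2F(\ell)s(\ell)\le2\kappa.
\]
In both cases,
\begin{equation}
z_t\ge\max\Bigl\{\eps\beta,\ \frac{\ln m}{16\eps}\,\iota_t\Bigr\}.
\label{eq:ratio}
\end{equation}

\emph{Total information.} Let $\mathcal I$ be the expected sum of $\iota_t$ over the rounds in which $n$ is live. Let $q$ be the probability that $n$ is live in round $T$. With $H$ denoting entropy in nats, consider
\[
\Psi=(H(\pi)-2\ln m)\,\one\{n\text{ is live}\}.
\]
Initially $\Psi=\ln m$, and after round $T$ its expectation is at most $q\ln m$. The Bayes updates lower its expectation by $\mathcal I$ in total.

By the grouping rule for entropy, retiring a level of mass $u$ lowers the conditional expectation of $\Psi$ by
\[
u\ln\frac1{m^2u}+(1-u)\ln\frac1{1-u}\le\beta\ln\frac1\beta+u.
\]
Here the first term is negative if $u>m^{-2}$ and is at most $\beta\ln(1/\beta)$ if $u<\beta$. There are at most $N$ retirements, and $N\beta\ln(1/\beta)=2(\ln N)/N\le1$. Each $u$ is the conditional probability that the retired level is $n$, so the expected sum of these masses is at most one. Therefore
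\[
(1-q)\ln m\le\mathcal I+2.
\]
If $q\le1/2$, then $\mathcal I\ge(\ln m)/4$ because $\ln m\ge8$, and \eqref{eq:ratio} gives $\E[Z]\ge(\ln m)^2/(64\eps)$. If $q>1/2$, then \eqref{eq:ratio} gives $\E[Z]\ge T\eps\beta/2\ge m^2/(2\eps)$, which is larger.
\end{proof}

\subsection{The epoch comparison}
\label{app:epoch}

The number $z$ in weighted Poly-INF exists and is unique, since $\sum_c(c/B)w_c^2$ decreases continuously and strictly from infinity to zero on the allowed interval.

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
(i) If $v_t<p$, then $g_t=0\le\widehat g_t$. Otherwise $c$ sells whenever it is posted. Write $w=w_c$ and $\vartheta=\theta(1+3\delta)B\le1/\delta$. Using $1-e^{-u}\ge u/(1+u)$ for $u\ge0$,
\[
\E_t[e^{-\vartheta X_t}]
=1-x_c\bigl(1-e^{-\vartheta/(w^2+w)}\bigr)
\le1-\frac{\vartheta c}{B}\cdot\frac{w^2+2/\delta}{w^2+w+\vartheta}.
\]
Since $\delta w^2+1/\delta\ge w$, we have $(1+\delta)(w^2+2/\delta)\ge w^2+w+\vartheta$. Hence
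\[
\E_t[e^{-\theta\widehat g_t}]\le\exp\Bigl(-\theta c\,\frac{1+3\delta}{1+\delta}\Bigr)\le e^{-\theta p},
\]
where the last step uses $(1+\delta)(1+\min\{\delta,1\})\le1+3\delta$. Jensen's inequality then gives $\E_t[\widehat g_t]\ge g_t$.

(ii) Define
\[
\Phi=\min_{z>\max_{c'}(S_{c'}-\delta_{c'})}
\Bigl\{(1-\gamma)z+\sum_{c'\in\mathcal C}\frac{c'/B}{z+\delta_{c'}-S_{c'}}\Bigr\}.
\]
The objective is convex, and its stationary point is the $z$ used by the algorithm. Initially $z=0$ is allowed, so $\Phi\le W$.

Suppose $c'$ sells, and keep $z$ at its value before the update. The denominator for $c'$ changes from $1/w_{c'}$ to $1/(w_{c'}+1)>0$. Thus $z$ is still allowed, and the objective rises by exactly $c'/B$. At the end of the epoch, $\Phi\le W+Y/B$. Since $\Phi\ge(1-\gamma)(S_c-\delta)$,
\[
BS_c\le\delta B+\frac{WB+Y}{1-\gamma}.
\]
The revenue before the last round of the epoch is below $B$, and grid prices are at most $2B$, so $Y\le3B$. With $W\le\gamma/2$ and $\gamma\le1/2$, the fraction is at most $Y+7\gamma B\le6.5B$. Multiplying by $1+3\delta$ proves the claim.
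\end{proof}

\subsection{Upper bound when $h$ is known}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
At every scale, $\delta\le1/8$ and $\sum_{c\in\mathcal C}c\le2h/\delta$. Thus $W\le2h/(B\delta^2)=2\delta$ and $\gamma\le4\delta\le1/2$.

Put $R=h^{1/3}U^{2/3}$. If $U\le512h$, then $U-A_T\le U\le8R$. Assume $U>512h$, and fix a best price $p$. It is deterministic and is covered in every epoch. Define $\widehat g_t$ from the largest grid price not exceeding $p$.

The event $\{B_t\le2U\}$ is determined before round $t$, and on it $\delta(1+3\delta)B_t\le2h^{1/3}(2U)^{2/3}\le4R$. By Lemma~\ref{lem:epoch}(i), the variable
\[
Z=\sum_{t\le T}\one\{B_t\le2U\}(g_t-\widehat g_t)
\]
satisfies $\E[e^{Z/(4R)}]\le1$. Hence $\Prob\{Z>4Rx\}\le e^{-x}$.

If $A_T<U$, every scale is at most $2U$. By Lemma~\ref{lem:epoch}(ii), the estimates in an epoch of scale $B$ exceed its revenue by at most $50h^{1/3}B^{2/3}$. Successive scales at least double, so
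\[
U-A_T\le Z+\frac{50\cdot2^{2/3}}{1-2^{-2/3}}R\le Z+215R.
\]
This proves the tail bound. Integrating it gives $U-\E[A_T]\le219R$, and
\[
219R=(\eps U)^{2/3}(219^3h/\eps^2)^{1/3}\le\eps U+219^3h/\eps^2.\qedhere
\]
\end{proof}

\subsection{Upper bounds when $h$ is unknown}

\subsubsection{The range search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
\emph{Stages.} Every node $u$ with $\lo(u)\le n$ has depth at most $L$. Let $a_0,\dots,a_r$ be the path from the root toward the leaf $\{n\}$, stopped at the first node with $\lo(a_r)=n$. Thus $1\le r\le L$. For $i<r$, \emph{stage} $i$ consists of $a_i$ and, if the path turns right at $a_i$, the whole subtree of its left child. The stages partition the nodes with left endpoint below $n$.

A move to a node $u$ requires a sale at $2^{\lo(u)}$. The walk therefore stays in the stages until the search finishes, and entering $a_r$ finishes it. Wherever the path turns left, the split point exceeds $n$. Consequently, a move from stage $i$ stays in that stage, enters $a_{i+1}$, or finishes the search.

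\emph{Adaptive adversaries.} Suppose $v_t\ge2^n$ in a reserved round. The walk enters $a_{i+1}$ with probability at least $1/64$ from $a_i$, and with probability at least $1/(4L)$ from any other node of stage $i$. Each buyer counted by $D_n$ thus causes a stage exit with conditional probability at least $\eta/(64L)$. There are at most $L$ exits, so $\E[D_n]\le64L^2/\eta$.

\emph{Oblivious adversaries.} Condition on the set of reserved rounds, and consider only their buyers. Give buyer $t$ the level $\min\{n,\lfloor\log_2v_t\rfloor\}$. This truncation changes nothing before a sale above $2^n$, so it can only delay the finish. The walk is now governed by a fixed sequence of Markov kernels, with $a_r$ absorbing.

Apply these kernels to the measure with mass $1$ at $a_0$ and mass $L^{-1}(1+1/L)^{i-1}$ at $a_i$ for $1\le i<r$. Its total mass is at most $e$, and at all times it dominates the law of the walk. Let $M_i(t)$ be the mass in stages $0,\dots,i-1$ just before buyer $t$. Let
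\[
J_i(t)=M_i(t)-M_i(t+1)\ge0
\]
be the mass that enters $a_i$ at that buyer. Call a buyer \emph{open for $i$} if its level is at least $\lo(a_i)$. We claim that, with $K_i=64(L+i)$,
\begin{equation}
J_i(t)\ge M_i(t)/K_i\quad\text{whenever buyer $t$ is open for $i$.}
\label{eq:flow}
\end{equation}

For $i=0$ both sides vanish. Assume \eqref{eq:flow} for some $i<r$, and write $K=K_i$. Buyers that are not open for $i$ leave stage $i$ unchanged, so we disregard them. Fix a buyer $t$ that is open for $i+1$, and put
\[
I=M_i(t)/K,\qquad J=J_{i+1}(t).
\]
Since $M_i$ is nonincreasing, every earlier buyer delivered mass at least $I$ to $a_i$. The initial mass at $a_i$ is at least $M_i(1)/L\ge64I$. Write $f$ for the current mass at $a_i$.

\emph{Case 1: the path turns left at $a_i$.} Each buyer moves $f/64$ to $a_{i+1}$ and delivers at least $I$. Hence $f\ge64I$ at all times, and $J=f/64\ge I$ at buyer $t$. It follows that
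\[
M_{i+1}(t)=KI+f\le(K+64)J.
\]

\emph{Case 2: the path turns right at $a_i$.} Call a buyer \emph{blocking} if it is open for $i$ but not for $i+1$. Any buyer removes at most $9f/64$ from $a_i$ and delivers at least $I$, so $f\ge64I/9$ at all times. A blocking buyer removes only $f/64$. Immediately after such a buyer,
\[
f\ge\frac{63}{64}\cdot\frac{64I}{9}+I=8I.
\]
Consider the moment just after the last blocking buyer before $t$, or the start if there is none. Let $d\ge0$ be the number of buyers between that moment and $t$. Mark mass $8I$ at $a_i$ at that moment, and mark mass $I$ from each of the next $d$ deliveries. Marked mass evolves under the same kernels. After $j\le d$ of these buyers, the marked mass at $a_i$ is
\[
f_j=\frac{64I}{9}+\frac{8I}{9}\Bigl(\frac{55}{64}\Bigr)^j.
\]
Each of the $d$ buyers therefore sends marked mass between $I/9$ and $I/8$ to the left child of $a_i$.

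All nonblocking buyers induce the same kernel on the left subtree. Indeed, every price posted there is either at most $2^{\md(a_i)}$ and sells, or exceeds $2^n$ and does not. Under this kernel, let $\sigma\ge1$ be the number of steps from the left child to $a_{i+1}$. Let $X$ count the left ancestors of the current node that are at or below $a_i$. It starts at $1$ and reaches $0$ exactly at $a_{i+1}$. While positive, it falls by one on the row of probability $1/2$. It can rise, by one, only on the row of probability $1/64$. Each step thus multiplies the expectation of $2^X\one\{X\ge1\}$ by at most
\[
\frac14+\frac2{64}+\frac{31}{64}=\frac{49}{64},
\]
and so $\Prob\{\sigma>j\}\le(49/64)^j$.

At buyer $t$, marked mass enters $a_{i+1}$ directly from $a_i$, and also from the subtree after $1,\dots,d$ steps. Its total is at least
\[
\frac{f_d}{8}+\frac I9\Prob\{\sigma\le d\}
\ge\frac{8I}{9}+\frac I9\Bigl(\frac{55}{64}\Bigr)^d+\frac I9\Bigl(1-\Bigl(\frac{49}{64}\Bigr)^d\Bigr)\ge I.
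\]
The marked mass in stage $i$ just before buyer $t$ is at most $8I+(I/8)\sum_{j\ge0}(49/64)^j\le9I$. Of the unmarked mass in the stage, a fraction at least $\min\{1/8,1/(4L)\}\ge1/K$ also enters $a_{i+1}$. Hence $J\ge I$ and
\[
J\ge I+\frac{M_{i+1}(t)-M_i(t)-9I}{K}=\frac{M_{i+1}(t)-9I}{K}.
\]
Together these give $M_{i+1}(t)\le(K+9)J$. Both cases establish \eqref{eq:flow} for $i+1$.

By \eqref{eq:flow} with $i=r$, each reserved buyer of level $n$ multiplies the unabsorbed mass by at most $1-1/(128L)$. Each round is reserved independently with probability $\eta$. Averaging over these coins gives
\[
\Prob\{D_n>j\}\le e\Bigl(1-\frac{\eta}{128L}\Bigr)^j.
\]
Summing over $j\ge0$ completes the proof.
\end{proof}

\subsubsection{Reward doubling without a range}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
We first check the condition on $\gamma$. Put $u_j=2^j/B\le1$. The grid has at most $1+1/\delta_j$ prices in $[2^j,2^{j+1})$, so
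\[
W\le2\sum_j\Bigl(\frac{u_j}{\delta_j}+\frac{u_j}{\delta_j^2}\Bigr).
\]
Since $\sum_{i\ge0}2^{-i/3}<5$, the choice \eqref{eq:tolerance} gives
\[
\sum_j\frac{u_j}{\delta_j}\le\eta\sum_ju_j^{1/3}\le5\eta,
\qquad
\sum_j\frac{u_j}{\delta_j^2}\le\sum_{u_j\le\eta^3}\frac{u_j}{\eta^2}+\sum_{u_j>\eta^3}\eta^2u_j^{-1/3}\le7\eta.
\]
Thus $W\le24\eta$ and $\gamma\le49\eta\le1/2$.

Fix $p\ge1$, let $n=\lfloor\log_2p\rfloor$, and set $D_0=0$. Once the search finishes, every later scale exceeds $2^n$. The price $p$ therefore earns at most $pD_n$ in the rounds with $B_t<2^n$.

In an epoch with $B\ge2^n$, the largest grid price not exceeding $p$ covers $p$. Its tolerance satisfies $\delta\le\eta+(p/B)^{2/3}/\eta$. By Lemma~\ref{lem:epoch}(ii), the estimates in that epoch exceed its revenue by at most
\[
365\eta B+\frac{21p^{2/3}B^{1/3}}{\eta}+\frac{6p^{4/3}B^{-1/3}}{\eta^2}.
\]
These scales are distinct powers of two in $(p/2,\overline B]$, where $\overline B=1+2A_T$. Summing the three geometric series gives at most
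\[
730\eta\overline B+\frac{105p^{2/3}\overline B^{1/3}}{\eta}+\frac{42p}{\eta^2}.
\]
Since $p^{2/3}\overline B^{1/3}/\eta=(p/\eta^2)^{2/3}(\eta\overline B)^{1/3}\le p/\eta^2+\eta\overline B$, this is at most
\[
835\eta\overline B+\frac{147p}{\eta^2}\le\eps A_T+\frac{148p}{\eta^2}.
\]
The event $\{B_t\ge2^n\}$ is determined before round $t$. Lemma~\ref{lem:epoch}(i) therefore gives, against either kind of adversary,
\[
\E[G(p)]\le(1+\eps)\E[A_T]+\frac{148p}{\eta^2}+p\,\E[D_n].
\]
Divide by $1+\eps$, use $1/(1+\eps)\ge1-\eps$, and apply Lemma~\ref{lem:search} with $L=O(\lambda(p))$.
\end{proof}

\subsection{Proof of the minimax theorem}
\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bounds follow from Theorems~\ref{thm:known} and~\ref{thm:unknown}, since $\lambda(p)\le\lambda(h)$. Proposition~\ref{prop:oblivious} gives the lower bounds on $\Lr$ and $\Lo$, and also $\La=\Omega(\eps^{-2})$.

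This last bound is already of the claimed order if $\eps\le\lambda(h)^{-2}$ or if $h$ is below a universal constant. Otherwise take $m=\lfloor(\ln h)^{1/4}\rfloor$. For large $h$ we have $m\ge e^8$, and the parameters of Section~\ref{sec:lower} satisfy
\[
N\ln T\le(\ln h)^{3/4}\ln\bigl(2(\ln h)^2\lambda(h)^4\bigr)\le\ln h.
\]
Theorem~\ref{thm:adaptive-lower} applies with $\ln m=\Theta(\lambda(h))$ and gives $\La=\Omega(\lambda(h)^2/\eps)$. The larger of the two lower bounds is at least half of their sum.
\end{proof}

\end{document}
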